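# The ambiguous locus of the cross is as small as possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross, which consists of the orthogonal pairs in $\mathbb R^n\times\mathbb R^n$, is far from convex, yet its projection is single-valued outside a set of codimension $n$. We ask whether any comparable set does better.

We prove that if a closed semialgebraic set of dimension $k$ does not lie on a $k$-dimensional convex hypersurface, then the points with several nearest points form a set of codimension at most $k/2+1$. Equality holds precisely for Möbius images of products of two $p$-spheres, of cylinders $\mathbb S^p\times\mathbb R^p$, and of the four Veronese projective planes. It follows that the cross and its oblique versions are the only extremal symmetric cones. The sets may be singular and unbounded, and only $C^2$ smoothness outside a small set is used.

## 1 Introduction

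Our standing assumption is that

$$\boxed{X=\mathbb R^N\text{ is a Euclidean space and }S\subseteq X\text{ is nonempty and closed.}}$$

We write $d_S$ for the distance function and $P_S$ for the set-valued projection. The *ambiguous locus*, or medial axis, of $S$ is

$$\boxed{M_S:=\{a\in X\mid P_S(a)\text{ is not a singleton}\}.}$$

If $M_S\ne\varnothing$, then $\operatorname{codim}M_S$ denotes $N$ minus its Hausdorff dimension. The size of $M_S$ matters in several areas.

- By the Bunt–Motzkin theorem, $M_S$ is empty exactly when $S$ is convex. Erdős [11] showed that $\operatorname{codim}M_S\ge1$ otherwise.
- Albano and Cannarsa [1] obtained lower bounds on the dimension of such singular sets. For definable $S$, Białożyt [6, Corollary 3.8] proved that $\operatorname{codim}M_S=1+\min_{a\in M_S}\dim P_S(a)$. This gives $\operatorname{codim}M_S\le\dim S+1$.
- Points of $M_S$ cause the nonsmoothness of the dual problem when one projects onto $S$ under linear constraints; see Hou, Tang, Toh, and Wang [13].
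- Large sets of nearest points are typical of taut submanifolds; see Cecil's survey [10].

Our starting point is a consequence of the projection formula of Bauschke, Krishan Lal, and Wang [5].

**Example 1.1 (the cross).** The set $C:=\{(x,y)\in\mathbb R^n\times\mathbb R^n\mid\langle x,y\rangle=0\}$ has dimension $2n-1$. By the main theorem of [5],
$$M_C=\{(x,\pm x)\mid x\ne0\},\qquad\text{so}\qquad\operatorname{codim}M_C=n.$$

Can a set of the same dimension have a smaller ambiguous locus? Two kinds of sets do so for simple reasons.

**Example 1.2.** A sphere in $\mathbb R^{k+1}$ has one ambiguous point, and the boundary of the convex hull of two equal balls has a segment of them. The Apollonian gasket has countably many, namely the centres of its circles.

We therefore exclude fractals and pieces of convex hypersurfaces. A point of $S$ is *regular* if $S$ is a $C^2$ submanifold near it. We call $S$ *$k$-tame* if the regular points are dense in $S$, the dimension at each of them is at most $k$, and the remaining points form an $\mathcal H^k$-null set. Closed semialgebraic sets of dimension $k$ are $k$-tame by stratification [7]. We call $S$ *$k$-degenerate* if $\dim\operatorname{aff}S\le k$, or if $\dim\operatorname{aff}S=k+1$ and $S$ lies in the relative boundary of $\operatorname{conv}S$.

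This paper answers the question as follows. *Every $k$-tame set that is not $k$-degenerate satisfies $\operatorname{codim}M_S\le k/2+1$, and we find all cases of equality. In particular, the cross is optimal in its dimension, and among symmetric cones this property determines it up to its opening angle.*

Section 2 recalls the facts we need. Section 3 turns a small ambiguous locus into a convexity property and uses it to find round spheres in $S$. Section 4 contains the classification (Theorem 4.4) and the characterization of the cross (Corollary 4.5). A *$p$-sphere* always means a round $p$-dimensional sphere of positive radius.

## 2 Known results

**Fact 2.1.**

1. $P_S$ is locally bounded and has closed graph.
2. If $P_S(a)\cap P_S(b)$ is nonempty, then it equals $P_S(\frac{a+b}2)$.
3. The function $\|\cdot\|^2-d_S^2$ is convex, with subdifferential $2\operatorname{conv}P_S(a)$ at $a$.

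*Proof.* Items 1 and 2 are elementary. Item 3 is Danskin's theorem applied to $\max_{s\in S}(2\langle a,s\rangle-\|s\|^2)$. ∎

**Fact 2.2 (Anderson–Klee [2]).** For convex $f\colon X\to\mathbb R$, the set $\{a\mid\dim\partial f(a)\ge j\}$ has $\sigma$-finite $\mathcal H^{N-j}$-measure.

Near a regular point $x$ with tangent space $T_x$, the set $S$ consists of points $s=x+u+g(u)$. Here $u\in T_x$, $g(u)\in T_x^\perp$, $g(0)=0$, and $Dg(0)=0$. For a normal $\xi\in T_x^\perp$, the *shape operator* $A_\xi$ is the symmetric operator with $\langle A_\xi u,u\rangle=\langle\xi,D^2g(0)(u,u)\rangle$. Thus
$$\|s-x-\xi\|^2-\|\xi\|^2=\|s-x\|^2-2\langle\xi,s-x\rangle=\langle(\mathrm{Id}-A_\xi)u,u\rangle+o(\|u\|^2).\tag{1}$$
Let $\lambda(\xi)$ be the largest eigenvalue of $A_\xi$, with $\lambda(\xi):=0$ if $T_x=\{0\}$.

A *Möbius map* is a composition of similarities and inversions of a Euclidean space with $\infty$ adjoined. The ambient space is enlarged when necessary.

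**Fact 2.3 (see [9]).** Möbius maps preserve angles and the class of spheres and planes. They preserve the multiplicities of the eigenvalues of shape operators. A Möbius map that preserves the unit sphere acts on it as a projective transformation.

For $p=1,2,4,8$, let $\mathbb F=\mathbb R,\mathbb C,\mathbb H,\mathbb O$, respectively. The *Veronese plane* $V_p$ is the set of idempotents of trace one among the Hermitian $3\times3$ matrices over $\mathbb F$, with the Frobenius norm.

**Fact 2.4 (see [3, 12]).** $V_p$ is a compact analytic manifold of dimension $2p$. It lies in a sphere and is homogeneous under linear isometries. It is a projective plane whose lines are $p$-spheres, and any two lines meet. The lines are exactly the sets of maximizers of linear functionals, other than points and $V_p$ itself. The matrices
$$e(v):=\frac1{1+\|v\|^2}\begin{pmatrix}1&v^*\\ v&vv^*\end{pmatrix},\qquad v\in\mathbb F^2,$$
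form a dense chart.

**Fact 2.5.** Let $p\ge1$, and let $J$ be a linear map from $\mathbb R^{p+1}$ to the symmetric operators on $\mathbb R^{2p}$ with $J(z)^2=\|z\|^2\mathrm{Id}$. Set
$$V_J:=\{(u,z)\mid\|z\|=1,\ J(z)u=u\}.$$
Then $p\in\{1,2,4,8\}$, and $V_J\cup\{\infty\}$ is a Möbius image of $V_p$.

*Proof.* Fix a unit vector $z_0$. The operators $J(w)$ with $w\perp z_0$ exchange the eigenspaces of $J(z_0)$. This defines a norm-multiplicative bilinear map $\mathbb R^p\times\mathbb R^p\to\mathbb R^p$. By Hurwitz's theorem [3], it is the product of $\mathbb F$ up to isometries of the three spaces. Hence $J(t,w)=\left(\begin{smallmatrix}t&w\\ \bar w&-t\end{smallmatrix}\right)$ on $\mathbb F^2$. For $u\ne0$, the unique unit vector $z$ with $J(z)u=u$ is given by $J(z)=2uu^*/\|u\|^2-\mathrm{Id}$. Finally, with $u=v/\|v\|^2$,
$$\frac{2(e(v)-e(0))}{\|e(v)-e(0)\|^2}=\begin{pmatrix}-1&u^*\\ u&uu^*/\|u\|^2\end{pmatrix}.$$
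Since $V_J$ is invariant under scaling of $u$, the closure of this set of matrices is similar to $V_J$. ∎

## 3 Auxiliary results

Let $1\le p\le N$. We say that $S$ has *property* $(\mathrm C_p)$ if the following holds. For all $a\in X$, $y,z\in S$, $t\in[0,1]$, and every linear subspace $L$ with $\dim L\le p$, there is $s\in S$ such that
$$P_Ls=P_L\big((1-t)y+tz\big)\quad\text{and}\quad\|s-a\|^2\le(1-t)\|y-a\|^2+t\|z-a\|^2.$$

**Proposition 3.1.** The following are equivalent.

1. $\mathcal H^{N-p}(M_S)=0$.
2. $S$ has $(\mathrm C_p)$.
3. $\dim\operatorname{aff}P_S(a)\ge p+1$ for every $a\in M_S$.

Consequently, if $M_S\neq\varnothing$, then
$$\operatorname{codim}M_S=\min_{a\in M_S}\dim\operatorname{aff}P_S(a).\tag{2}$$

*Proof.* 1⇒2: We may assume $\dim L=p$. The set $P_{L^\perp}(M_S)$ is null in $L^\perp$, so the points $a$ with $(a+L)\cap M_S=\varnothing$ are dense. By a cluster point argument, it suffices to treat such $a$.

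Set $w:=(1-t)y+tz$ and $\beta:=(1-t)\|y-a\|^2+t\|z-a\|^2$. Define
$$\varphi(l):=\max_{s\in S}\big(2\langle l,s-w\rangle-\|s-a\|^2\big),\qquad l\in L.$$
The unique maximizer is $P_S(a+l)$. By Fact 2.1, $\varphi$ is differentiable, with gradient $2P_L(P_S(a+l)-w)$. Averaging over $s=y$ and $s=z$ gives $\varphi\ge-\beta$. Also $\varphi(0)\le0$.

Let $l$ minimize $\varphi+\varepsilon\|\cdot\|^2$, and put $s_\varepsilon:=P_S(a+l)$. Then $\varepsilon\|l\|^2\le\beta$ and $P_L(s_\varepsilon-w)=-\varepsilon l$. Moreover,
$$-\beta\le\varphi(l)=-2\varepsilon\|l\|^2-\|s_\varepsilon-a\|^2.$$
Any cluster point of $s_\varepsilon$ as $\varepsilon\downarrow0$ is as required.

2⇒3: Suppose that $y\ne z$ lie in $P_S(a)$ and that the direction space $L$ of $\operatorname{aff}P_S(a)$ has dimension at most $p$. Then $(\mathrm C_p)$ puts $\frac{y+z}2$ in $P_S(a)$. But this point is closer to $a$ than $y$ is.

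3⇒1: Combine Facts 2.1 and 2.2.

Finally, let $c$ be the minimum in (2). The same two facts give $\operatorname{codim}M_S\ge c$. Since item 3 fails for $p=c$, we have $\mathcal H^{N-c}(M_S)>0$. ∎

For the rest of this section we assume that

$$\boxed{S\text{ has }(\mathrm C_p),\text{ where }p\ge1.}$$

**Lemma 3.2.** Every set $P_S(a)$ has $(\mathrm C_p)$.

*Proof.* Let $y,z\in P_S(a)$, $b\in X$, and $\beta:=(1-t)\|y-b\|^2+t\|z-b\|^2$. Apply $(\mathrm C_p)$ at $(1-\varepsilon)a+\varepsilon b$. We obtain $s_\varepsilon\in S$ with the required $L$-component and
$$(1-\varepsilon)\big(\|s_\varepsilon-a\|^2-d_S^2(a)\big)+\varepsilon\|s_\varepsilon-b\|^2\le\varepsilon\beta.$$
Both terms on the left are nonnegative. Hence a cluster point $s$ as $\varepsilon\downarrow0$ lies in $P_S(a)$ and satisfies $\|s-b\|^2\le\beta$. ∎

**Lemma 3.3.** If $x$ is regular and $\xi$ is normal at $x$, then
$$2\langle\xi,s-x\rangle\le\max\{\lambda(\xi),0\}\,\|s-x\|^2\qquad\text{for all }s\in S.\tag{3}$$
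In particular, $x\in P_S(a)$ if and only if $a-x$ is normal and $A_{a-x}\preceq\mathrm{Id}$.

*Proof.* Assume $x=0$ and put $f_t(s):=\|s\|^2-2t\langle\xi,s\rangle$. Let $t_*$ be the supremum of the $t\ge0$ for which $f_t\ge0$ on $S$. If (3) fails, then $t_*$ is finite and there is $t_1>t_*$ with $t_1\lambda(\xi)<1$. By (1), there is a neighbourhood $U$ of $0$ in $S$ such that $f_t>0$ on $U\smallsetminus\{0\}$ for all $t\in[0,t_1]$.

For $t\in(t_*,t_1]$, the set $P_S(t\xi)$ therefore misses $U$. Letting $t\downarrow t_*$, we find that $F:=P_S(t_*\xi)$ contains a nonzero point. Hence $t_*>0$, and $0$ is an isolated point of $F$.

On $F$ we have $2t_*\langle\xi,s\rangle=\|s\|^2$. So $\langle\xi,\cdot\rangle$ attains a positive minimum $\delta$ on $F\smallsetminus\{0\}$. But $(\mathrm C_p)$ with $L=\mathbb R\xi$ gives a point of $F$ where it equals $\delta/2$. This contradiction proves (3). The last assertion follows from (1) and (3). ∎

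**Lemma 3.4.** Let $F=P_S(a)$, where $a\in M_S$. Suppose that a linear map $\pi\colon X\to\mathbb R^p$ is injective on a nonempty relatively open subset of $F$. Then $F$ is a $p$-sphere.

*Proof.* We use induction on $j:=\dim\operatorname{aff}F\ge p+1$, for all $S$ with $(\mathrm C_p)$ at once. Let $\Gamma$ be the relative boundary of $\operatorname{conv}F$. Since $F$ lies on a sphere about $a$, the maximizers of $\langle l,\cdot\rangle$ on $F$ form the set $P_F(a+l)$. Thus each point of $\Gamma$ lies in the convex hull of a set $F'=P_F(a+l)$ with $\dim\operatorname{aff}F'<j$. Recall that $F$ has $(\mathrm C_p)$.

If $j=p+1$, then each such $F'$ is a singleton by Proposition 3.1. Hence $\Gamma\subseteq F$. As $F$ lies in a $p$-sphere, it is that whole sphere.

Suppose $j>p+1$. Since $F$ lies on a sphere, there is an open half-space $H$ meeting $F$ such that $\pi$ is injective on $F\cap H$. The manifold $\Gamma\cap H$ has dimension $j-1>p$. By invariance of domain, it contains a point outside $F$. The corresponding $F'$ is not a singleton and meets $H$, so it is a $p$-sphere by induction.

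Take $y\in F'\cap H$. The set $\pi(F'\cap H)$ is open and $\pi$ is injective on $F\cap H$, so $F=F'$ near $y$. Apply Lemma 3.3 to $F$ at $y$, with all normals orthogonal to $\operatorname{aff}F'$. We obtain $F\subseteq\operatorname{aff}F'$, which contradicts $j>p+1$. ∎

A $p$-sphere of the form $P_S(a)$ will be called a *contact sphere* of $S$.

**Proposition 3.5.** Let $\xi$ be normal at a regular point $x$, with $\lambda(\xi)>0$. Let $E$ be the eigenspace of $A_\xi$ for $\lambda(\xi)$.

1. $\dim E\ge p$.
2. If $\dim E=p$, then $\sigma(x,\xi):=P_S(x+\xi/\lambda(\xi))$ is a contact sphere through $x$ with tangent space $E$.
3. The pairs $(x,\xi)$ in item 2 form an open subset of the normal bundle. On it, the centre, radius, and affine hull of $\sigma(x,\xi)$ are continuous.

*Proof.* Assume $x=0$ and $\lambda(\xi)=1$, and define $f_t$ as in Lemma 3.3. By that lemma, $f_1\ge0$ on $S$. Fix a unit vector $e\in E$ and set $y_\pm:=\pm\varepsilon e+g(\pm\varepsilon e)$. By (1),
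$$f_1(y_\pm)=o(\varepsilon^2)\quad\text{and}\quad2\langle\xi,y_\pm\rangle=\varepsilon^2+o(\varepsilon^2).$$

1: Suppose $\dim E<p$. Apply $(\mathrm C_p)$ to the midpoint of $y_\pm$, with $a=\xi$ and $L=E\oplus\mathbb R\xi$. The resulting $s\in S$ satisfies
$$P_Es=0,\qquad f_1(s)=o(\varepsilon^2),\qquad2\langle\xi,s\rangle=\varepsilon^2+o(\varepsilon^2).$$
Hence $\|s\|\sim\varepsilon$, and so $s=u+g(u)$ with $u\perp E$ and $\|u\|\sim\varepsilon$. This contradicts (1), because $\mathrm{Id}-A_\xi$ is positive definite on $T_0\cap E^\perp$.

2: By the same definiteness, there is $\delta>0$ with the following property. For all $a$ near $\xi$, the function $u\mapsto\|u+g(u)-a\|^2$ is strictly convex on each slice $\{\|u\|<\delta,\ P_Eu=\text{const}\}$. Put $U:=\{u+g(u)\mid\|u\|<\delta\}$. Then
$$P_E\text{ is injective on }P_S(a)\cap U\text{ for all }a\text{ near }\xi.\tag{4}$$

Let $t>1$ be close to $1$. For small $\varepsilon$ we have $f_t(y_\pm)<0$. So $(\mathrm C_p)$ gives $s_t\in S$ with $P_Es_t=0$ and $f_t(s_t)<0$. On the slice $P_Eu=0$, the origin is a critical point of $f_t$, hence its minimizer. Thus $s_t\notin U$.

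Letting $t\downarrow1$ produces a nonzero point of $P_S(\xi)$. By (4) and Lemma 3.4, $P_S(\xi)$ is a $p$-sphere. By (1), its tangent space at $0$ is $E$.

3: Openness follows from item 1 and the continuity of eigenvalues. Let $(x_i,\xi_i)\to(0,\xi)$. A linear map of rank at most $p$ is never injective on a $p$-sphere. So, by (4), the spheres $\sigma(x_i,\xi_i)$ are eventually not contained in $U$, and their radii stay away from $0$. By Fact 2.1, they are uniformly bounded and every limit sphere lies in $\sigma(0,\xi)$. Hence they converge to it. ∎

We call $(x,\xi)$ a *saddle pair*, and $x$ a *saddle point*, if $A_\xi$ has both a positive and a negative eigenvalue. Let $B_\xi$ denote the traceless part of $A_\xi$.

**Proposition 3.6.** Suppose that $S$ is $2p$-tame, and let $(x,\xi)$ be a saddle pair.

1. $\dim T_x=2p$, and there is a nonzero quadratic form $q=q_x$ on $T_x^\perp$ with $B_\eta^2=q(\eta)\mathrm{Id}$ for all $\eta$. The spheres $\sigma(x,\pm\xi)$ are defined and are orthogonal at $x$.
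2. If $(x,\eta)$ is also a saddle pair, then all nonzero tangent vectors of $\sigma(x,\eta)$ at $x$ make the same angle with the tangent space of $\sigma(x,\xi)$.
3. If $(y,\eta)$ and $(y',\eta')$ are close to $(x,\xi)$, then $\sigma(y,\eta)$ and $\sigma(y',-\eta')$ meet in exactly one point $y''$. This point is close to $x$, and both spheres come from saddle pairs at $y''$.

*Proof.* 1: By Proposition 3.5 applied to $\pm\xi$, the operator $A_\xi$ has exactly two eigenvalues, each of multiplicity $p$. The same holds for $\eta$ near $\xi$. So the polynomial identity $B_\eta^2=\frac1{2p}(\operatorname{tr}B_\eta^2)\mathrm{Id}$ holds on an open set, hence everywhere.

2: Normalize so that $q(\xi)=q(\eta)=1$. Polarization gives $B_\xi B_\eta+B_\eta B_\xi=2\gamma\,\mathrm{Id}$ for some $\gamma$. If $B_\eta v=v$, then $\langle B_\xi v,v\rangle=\gamma\|v\|^2$. Now note that $\frac12(\mathrm{Id}+B_\xi)$ projects onto the tangent space of $\sigma(x,\xi)$.

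3: The spheres $\sigma(x,\pm\xi)$ meet transversally at $x$ inside the manifold $S$. By Proposition 3.5(3) and the implicit function theorem, the perturbed spheres meet at some $y''$ near $x$. They are distinct, so their intersection has affine dimension at most $p$. By Fact 2.1(2) and Proposition 3.1, it is a singleton.

If $P_S(a)$ is one of the two spheres, then $a-y''$ is close to a nonzero multiple of $\xi$. So $(y'',a-y'')$ is a saddle pair. By (1), $\lambda(a-y'')=1$, and thus $P_S(a)=\sigma(y'',a-y'')$. ∎

We now introduce three compact models, each with a family of *generators*.

| Model | Generators |
|---|---|
| torus $r_1\mathbb S^p\times r_2\mathbb S^p$, with $r_1,r_2>0$ | $\{u\}\times r_2\mathbb S^p$ and $r_1\mathbb S^p\times\{v\}$ |
| cylinder $(\mathbb S^p\times\mathbb R^p)\cup\{\infty\}$ | $(\{u\}\times\mathbb R^p)\cup\{\infty\}$ and $\mathbb S^p\times\{v\}$ |
| Veronese plane $V_p$, with $p\in\{1,2,4,8\}$ | its lines |

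A *$p$-model set* $Z\subseteq X$ is the finite part of a Möbius image of one of these models. Its generators are the finite parts of the images of the generators above. Let $Z^\circ$ be $Z$ without the image of the cylinder's point $\infty$; in the other two cases, let $Z^\circ:=Z$. Then $Z^\circ$ is an analytic manifold of dimension $2p$.

**Lemma 3.7.** A $p$-model set $Z$ has $(\mathrm C_p)$. Its contact spheres are generators, and they cover $Z^\circ$.

*Proof.* Pull the closed ball of radius $d_Z(a)>0$ about $a$ back to the model. It becomes a set $\{s\mid c\|s\|^2+\langle l,s\rangle+b\le0\}$, together with $\infty$ if $c\le0$. The defining function is nonnegative on the model.

On the torus and on $V_p$ this function is affine, so its zero set is a point, a generator, or the whole model. On the cylinder we must have $c\ge0$. For $c>0$, the zero set is a point or some $\mathbb S^p\times\{v\}$. For $c=0$, the function does not depend on $v$, and we get $\{\infty\}$, a generator, or the whole model. Proposition 3.1 now gives $(\mathrm C_p)$, and contact spheres are generators.

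At each finite point of a model, some shape operator has two eigenvalues of multiplicity $p$. This is clear for the products. For $V_p$, use the normal $\operatorname{diag}(0,1,-1)$ at $e(0)$ and homogeneity. By Fact 2.3, the same holds on $Z^\circ$. After a change of sign if necessary, Proposition 3.5(2) applies. ∎

**Lemma 3.8 (continuation).** Suppose that $S$ is $2p$-tame and that $Z$ is a $p$-model set. Let $\Omega$ be the interior of $S\cap Z^\circ$ relative to $Z^\circ$.

1. Through each point of $\Omega$, the sets $S$ and $Z$ have the same contact spheres.
2. If $\Omega$ meets every generator, then $S=Z$.

*Proof.* 1: By tameness, regular points of $S$ are dense in $\Omega$. Near each of them, $S=Z$ by invariance of domain. So (3) holds at these points, with $\lambda$ computed from $Z$. By continuity it holds at every point of $\Omega$. Together with (1) for $Z$, this gives
$$P_Z(a)\cap\Omega\ne\varnothing\quad\Rightarrow\quad d_S(a)=d_Z(a).\tag{5}$$

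Let $y\in\Omega$. Then (5) applies to all $a$ near $y$, so $S=Z$ near $y$. By Lemma 3.3, for any $a$ we have $y\in P_S(a)$ if and only if $y\in P_Z(a)$. In that case the two sets agree near $y$. If one is a $p$-sphere, then so is the other by Lemma 3.4, and they coincide.

2: By item 1 and Lemma 3.7, $Z^\circ\subseteq S$. Hence $\Omega=Z^\circ$, and (5) applies unless $P_Z(a)$ is the point of $Z\smallsetminus Z^\circ$. Such $a$ lie in the normal space of a generator at that point, which is nowhere dense. Thus $d_S=d_Z$. ∎

## 4 Main result

In the next three propositions we assume that

$$\boxed{S\text{ has }(\mathrm C_p),\text{ where }p\ge1,\text{ and }\operatorname{aff}S=X.}$$

By (3), the map $\xi\mapsto A_\xi$ is then injective at every regular point. We begin with the inequality.

**Proposition 4.1.** If $S$ is $k$-tame and not $k$-degenerate, then $S$ has a saddle point and $k\ge2p$.

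*Proof.* Suppose that there is no saddle point. A nonzero traceless symmetric operator is indefinite, so all normal spaces have dimension at most $1$. Hence $N\le k+1$, and nondegeneracy gives $N=k+1$.

Each regular point now has a normal $\xi\ne0$ with $A_\xi\preceq0$. By (3), it lies in the boundary of $\operatorname{conv}S$. By density, so does all of $S$, which contradicts nondegeneracy.

At a saddle pair, Proposition 3.5(1) applied to $\pm\xi$ gives $k\ge2p$. ∎

For the case of equality, suppose that $S$ is $2p$-tame and that $(0,\xi)$ is a saddle pair. Write $T:=T_0$ and $\mathcal N:=T^\perp$. Define $h\in\mathcal N$ by $A_\eta=\langle h,\eta\rangle\mathrm{Id}+B_\eta$, and consider the Möbius map
$$\Phi(s):=\frac{2s}{\|s\|^2}-h.$$
If $(0,\eta)$ is a saddle pair, then (3) reads
$$\langle\eta,\Phi(s)\rangle\le\sqrt{q(\eta)}\quad\text{for }s\in S\smallsetminus\{0\},\quad\text{with equality if and only if }s\in\sigma(0,\eta).\tag{6}$$
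The set $\Pi_\eta:=\Phi(\sigma(0,\eta)\smallsetminus\{0\})$ is an affine $p$-plane parallel to the positive eigenspace of $B_\eta$. The rank of $q$ decides which model occurs.

**Proposition 4.2.** If $\operatorname{rank}q\ge2$, then $S$ is a $p$-model set of Veronese type.

*Proof.* Fix a neighbourhood of $(0,\xi)$ on which Proposition 3.6(3) applies. Let $\mathcal F$ consist of the spheres $\sigma(y,-\eta)$ with $(y,\eta)$ in this neighbourhood and $y\in\sigma(0,\xi)\smallsetminus\{0\}$. Such a sphere meets $\sigma(0,\xi)$ only at $y$, so it misses $0$. Its image under $\Phi$ is therefore a $p$-sphere. This image meets $\Pi_\eta$ for all $\eta$ in a fixed neighbourhood $O$ of $\xi$ in $\mathcal N$.

*Step 1: the intersection points.* Let $\sigma\in\mathcal F$. Denote the centre, radius, and $(p+1)$-dimensional direction space of $\Phi(\sigma)$ by $c$, $r$, and $W$. By (6),
$$\langle\eta,c\rangle+r\|P_W\eta\|=\sqrt{q(\eta)}\qquad(\eta\in O).$$
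Isolating the second term and squaring shows that $\langle\eta,c\rangle\sqrt{q(\eta)}$ is a polynomial on $O$. Since $q$ is not the square of a linear form, it follows that
$$c\in T\quad\text{and}\quad r^2\|P_W\eta\|^2=q(\eta)\quad\text{for all }\eta\in\mathcal N.\tag{7}$$

Let $\mathcal N_1$ be the orthogonal complement of $\ker q$ in $\mathcal N$, and write $q(\eta)=\langle G\eta,\eta\rangle$ with $G$ positive definite on $\mathcal N_1$. The ellipsoid $\mathcal E:=\{\eta\in\mathcal N_1\mid q(\eta)=1\}$ is connected. By (7), the injective map $R:=r^2P_W|_{\mathcal N_1}$ has the form
$$R=\Lambda+G,\qquad\text{where }\Lambda\colon\mathcal N_1\to T.$$

For $\eta\in\mathcal E$, the maximizer of $\langle\eta,\cdot\rangle$ on $\Phi(\sigma)$ is $c+R\eta$. Projecting $O$ to $\mathcal N_1$ and normalizing gives a nonempty open set $O_1\subseteq\mathcal E$. For $\eta\in O_1$, the point $c+R\eta$ lies on one of the planes $\Pi$. This plane is independent of $\sigma$ and is parallel to $E_\eta:=\ker(B_\eta-\mathrm{Id})$.

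*Step 2: $\dim\mathcal N_1=p+1$.* Otherwise there is a unit vector $v\in W$ orthogonal to $R\mathcal N_1=P_W\mathcal N$. Then $v\in T$. Let $\eta\in O_1$, and let $\theta$ be tangent to $\mathcal E$ at $\eta$. Both $v$ and $R\theta$ are tangent to $\Phi(\sigma)$ at $c+R\eta$. By Proposition 3.6(2)–(3) and conformality, they make the same angle with $E_\eta$. That is,
$$\|\Lambda\theta\|^2+\langle B_\eta\Lambda\theta,\Lambda\theta\rangle=\big(1+\langle B_\eta v,v\rangle\big)\big(\|\Lambda\theta\|^2+\|G\theta\|^2\big).$$
By analyticity, this holds on the whole tangent bundle of $\mathcal E$. Adding the identities at $(\eta,\theta)$ and $(-\eta,\theta)$ gives $G\theta=0$. This is impossible for $\theta\ne0$.

Hence $R\mathcal N_1=W$ and $\Phi(\sigma)=c+R\mathcal E$.

*Step 3: the centres fill an open set.* Fix one member of $\mathcal F$, with data $c_0,r_0,\Lambda_0$, and put $b:=c-c_0$. By Step 1,
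$$B_\eta\big(b+(\Lambda-\Lambda_0)\eta\big)=b+(\Lambda-\Lambda_0)\eta$$
on $O_1$, and hence on $\mathcal E$. Comparing the odd parts in $\eta$ gives
$$\Lambda\eta=\Lambda_0\eta+B_\eta b.\tag{8}$$
In particular, $b$ determines $\sigma$.

Choose a $p$-dimensional subspace $D\subseteq\mathcal N$, with $\xi\notin D$, such that $\eta\mapsto B_\eta$ is injective on $\mathbb R\xi\oplus D$. Consider the spheres
$$\sigma\big(y,-P_{T_y^\perp}(\xi+\theta)\big)\in\mathcal F,$$
where $y\in\sigma(0,\xi)\smallsetminus\{0\}$ and $\theta\in D$ are small. Such a sphere determines $y$. Its tangent space at $y$ determines the traceless shape operator up to a positive factor. Since the injectivity above persists for small $y$, this determines $\theta$.

Thus $(y,\theta)\mapsto b\in T$ is a continuous injection on a manifold of dimension $2p$. By invariance of domain, its image is open.

*Step 4: identification.* By (8), for $\eta\in\mathcal E$,
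$$r^2=\|R\eta\|^2=r_0^2+\|b\|^2+2\langle B_\eta\Lambda_0\eta,b\rangle.$$
The left side does not depend on $\eta$, and the vectors $b$ span $T$. So $b_0:=B_\eta\Lambda_0\eta$ is constant on $\mathcal E$. Consequently $\Lambda_0\eta=B_\eta b_0$, and $\|G\eta\|^2=r_0^2-\|b_0\|^2=:\varrho^2$ is constant on $\mathcal E$.

Put $J(z):=\varrho B_{G^{-1}z}$ for $z\in\mathcal N_1$. Then $J(z)^2=\|z\|^2\mathrm{Id}$ and
$$\Phi(\sigma)=c_0-b_0+\big\{(\mathrm{Id}+J(z))(b+b_0)+\varrho z\ \big|\ \|z\|=1\big\}.$$
As $b$ runs through the open set of Step 3, these spheres fill a relatively open subset of $c_0-b_0+\varrho V_J$.

By Fact 2.5, pulling this copy of $V_J\cup\{\infty\}$ back by $\Phi$ gives a model set $Z$ of Veronese type. The set $\Omega$ of Lemma 3.8 contains a member of $\mathcal F$. By Lemmas 3.8(1) and 3.7, this member is a generator, so it meets every generator. Hence $S=Z$. ∎

**Proposition 4.3.** If $\operatorname{rank}q_y=1$ at every saddle point $y$, then $S$ is a $p$-model set of torus or cylinder type.

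*Proof.* The kernel of $q_y$ is $\{\eta\mid A_\eta\in\mathbb R\,\mathrm{Id}\}$, which has dimension at most $1$. So $N\in\{2p+1,2p+2\}$.

*Step 1: reduction to a hypersurface.* If $N=2p+1$, set $Y:=X$. Suppose $N=2p+2$. Each saddle point $y$ has a unique normal $\zeta_y$ with $A_{\zeta_y}=\mathrm{Id}$. Put $o(y):=y+\zeta_y$.

Let $(y,\eta)$ be a saddle pair with $\lambda(\eta)=1$. By Lemma 3.3 and Fact 2.1(2),
$$\sigma(y,\eta)\cap P_S(o(y))=P_S\big(y+\tfrac12(\eta+\zeta_y)\big).$$
The right side is a $p$-sphere by Proposition 3.5(2). Therefore $\sigma(y,\eta)\subseteq P_S(o(y))$.

Suppose that saddle pairs at $y$ and $y'$ give the same sphere, and put $\delta:=o(y)-o(y')$. Both points lie in $P_S(o(y))\cap P_S(o(y'))$, so $\langle\delta,y-y'\rangle=0$. At $y'$, the vector $\delta$ is normal and $A_\delta=A_{o(y)-y'}-\mathrm{Id}\preceq0$. By (3), $y'$ maximizes $\langle\delta,\cdot\rangle$ on $S$. Symmetrically, $y$ minimizes it. Since $\operatorname{aff}S=X$, we get $\delta=0$.

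By Proposition 3.6(3), it follows that $o(y)=\zeta_0$ for $y$ near $0$. So $P_S(\zeta_0)$ contains all spheres $\sigma(y,\pm\eta)$ with $(y,\eta)$ near $(0,\xi)$, and with them a neighbourhood of $0$ in $S$. Since $\langle h,\zeta_0\rangle=1$, the map $\Phi$ sends $P_S(\zeta_0)\smallsetminus\{0\}$ into $Y:=\zeta_0^\perp$.

*Step 2: two families of tangent balls.* In both cases, compose $\Phi$ with a similarity so that $Y=\mathbb R^p\times\mathbb R^p\times\mathbb R$ and
$$\Pi_\xi=\{(u,0,1)\mid u\in\mathbb R^p\},\qquad\Pi_{-\xi}=\{(0,v,-1)\mid v\in\mathbb R^p\}.$$
By (6), the last coordinate lies in $[-1,1]$ on $\Phi(S)\cap Y$.

For large $\|u\|$, write $(u,0,1)=\Phi(y)$ and set $\sigma_u:=\sigma(y,-P_{T_y^\perp}\xi)=P_S(a)$. This sphere misses $0$, and hence so does the closed ball of radius $d_S(a)$ about $a$. The image of that ball meets $Y$ in a closed ball $K_u$ with $K_u\cap\Phi(S)=\Phi(\sigma_u)\subseteq\partial K_u$.

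The ball $K_u$ is tangent to the hypersurface $\Phi(S)$ at $(u,0,1)$, where the tangent hyperplane is horizontal. It lies below this hyperplane because it contains $\Phi(\sigma_u)$. So its centre is $(u,0,1-\rho(u))$, where $\rho(u)$ is its radius. Symmetrically, for large $\|v\|$ we obtain spheres $\sigma'_v$ and balls $K'_v$, with radius $\tau(v)$ and centre $(0,v,\tau(v)-1)$.

By Proposition 3.6(3), $\Phi(\sigma_u)$ and $\Phi(\sigma'_v)$ share exactly one point $\psi(u,v)$. Both balls are tangent to $\Phi(S)$ there. Neither ball contains the other, since neither sphere does. So they are externally tangent, which means
$$\|u\|^2+\|v\|^2+4=4\rho(u)+4\tau(v).$$
Separating variables gives $4\rho(u)=\|u\|^2+\alpha$ and $4\tau(v)=\|v\|^2+\beta$, with $\alpha+\beta=4$. The point of tangency is
$$\psi(u,v)=\frac{(\|v\|^2+\beta)(u,0,1)+(\|u\|^2+\alpha)(0,v,-1)}{\|u\|^2+\|v\|^2+4}.$$

Use this formula for all $(u,v)$. By analyticity, $\psi(u,v)\in\Phi(\sigma_u)$ for large $\|u\|$ and every $v$. The symmetric statement holds for $\sigma'_v$. The last coordinate of $\psi(u,0)$ is $-1+2\beta/(\|u\|^2+4)$, so $\beta\ge0$. Likewise $\alpha\ge0$.

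*Step 3: identification.* Embed $Y$ isometrically in $\mathbb R^{p+1}\times\mathbb R^{p+1}$ by
$$(u,v,z)\mapsto\big(u,\ \sqrt\alpha\,\tfrac{1+z}2,\ v,\ \sqrt\beta\,\tfrac{1-z}2\big),$$
and then invert in the unit sphere. With $w_1:=(u,\sqrt\alpha)$ and $w_2:=(v,\sqrt\beta)$, this sends
$$\psi(u,v)\ \mapsto\ \frac{(\|w_2\|^2w_1,\ \|w_1\|^2w_2)}{\|w_1\|^2+\|w_2\|^2}\ \mapsto\ \Big(\frac{w_1}{\|w_1\|^2},\frac{w_2}{\|w_2\|^2}\Big).$$
These points are dense in a product $Z_1\times Z_2$. If $\alpha\beta>0$, both factors are $p$-spheres. If $\alpha\beta=0$, one is a $p$-sphere and the other is a $p$-plane.

Pulling back gives a model set $Z$ of torus or cylinder type. The spheres $\sigma_u$ and $\sigma'_v$ show that $S$ contains the parts of $Z$ corresponding to $U_1\times Z_2$ and $Z_1\times U_2$, for some nonempty open sets $U_i\subseteq Z_i$. Their union is open in $Z^\circ$ and meets every generator. Lemma 3.8 gives $S=Z$. ∎

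We now drop the assumptions made at the start of this section and combine the cases.

**Theorem 4.4 (main result).** Let $k\ge1$, and suppose that $S$ is $k$-tame and not $k$-degenerate. Then $M_S\ne\varnothing$, its codimension is an integer, and exactly one of the following holds.

1. $\operatorname{codim}M_S\le(k+1)/2$.
2. $\operatorname{codim}M_S=k/2+1$.

The second case occurs if and only if $k=2p$ and $S$ is the finite part of a Möbius image of
$$r_1\mathbb S^p\times r_2\mathbb S^p,\qquad(\mathbb S^p\times\mathbb R^p)\cup\{\infty\},\qquad\text{or}\qquad V_p\ \ (p=1,2,4,8).$$

*Proof.* A convex $k$-tame set is $k$-degenerate. Hence $S$ is not convex and $M_S\ne\varnothing$. By (2), $p:=\operatorname{codim}M_S-1$ is an integer, and it does not change when $X$ is replaced by $\operatorname{aff}S$. If $p=0$, then $2p<k$. If $p\ge1$, then $S$ has $(\mathrm C_p)$, and Proposition 4.1 gives $2p\le k$. This proves the dichotomy.

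If $2p=k$, then $S$ has a saddle point by Proposition 4.1. After a translation, Proposition 4.2 or Proposition 4.3 applies. Conversely, a $p$-model set has $\operatorname{codim}M_S\ge p+1$ by Lemma 3.7. ∎

**Corollary 4.5 (characterization of the cross).** Let $K=-K$ be a closed semialgebraic cone that spans $X$ and has dimension $k$, where $2\le k<N$. Then
$$\operatorname{codim}M_K\le(k+1)/2.$$
Equality holds if and only if $k=2n-1$, $N=2n$, and, up to a linear isometry,
$$K=\big\{(x,y)\in\mathbb R^n\times\mathbb R^n\ \big|\ 2\langle x,y\rangle=\gamma(\|x\|^2+\|y\|^2)\big\}\quad\text{for some }\gamma\in(-1,1).$$
The value $\gamma=0$ gives the cross.

*Proof.* Let $\Sigma$ be the intersection of $K$ with the unit sphere. For $a\ne0$, the number $m(a):=\max_{s\in\Sigma}\langle a,s\rangle$ is positive, and $P_K(a)=m(a)P_\Sigma(a)$. Hence $M_\Sigma=M_K\cup\{0\}$, and $M_K\neq\varnothing$ because $K$ is not convex. The set $\Sigma$ is $(k-1)$-tame. It is not $(k-1)$-degenerate, since $\dim\operatorname{aff}\Sigma=N>k$. Theorem 4.4 gives the inequality, with equality exactly when $k=2p+1$ and $\Sigma$ is a $p$-model set.

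Assume equality. Each generator of a model is cut out by a closed ball or half-space whose interior misses the model. Since $\Sigma$ lies in the unit sphere, its generators are therefore exactly its contact spheres. So $-\mathrm{Id}$ permutes the generators.

The generators $P_\Sigma(a)$ and $P_\Sigma(-a)$ are disjoint, which excludes $V_p$. The cylinder has a unique point that lies on infinitely many generators. This point would be fixed by $-\mathrm{Id}$, which excludes the cylinder.

Thus $\Sigma=\mu(r_1\mathbb S^p\times r_2\mathbb S^p)$ for a Möbius map $\mu$, where we may take $r_1^2+r_2^2=1$. Now $\Sigma\subseteq\mu(\mathbb S^{2p+1})$ and $\dim\operatorname{aff}\Sigma=N\ge2p+2$. It follows that $N=2p+2$ and that $\mu(\mathbb S^{2p+1})$ is the unit sphere. By Fact 2.3, we may regard $\mu$ as projective.

The projective hulls of the generators $\{u\}\times r_2\mathbb S^p$ have in common exactly the points at infinity of $\{0\}\times\mathbb R^{p+1}$. The analogous statement holds for the other family. These two common parts span the hyperplane at infinity $H_\infty$. Two distinct generators belong to the same family exactly when they are disjoint, so $-\mathrm{Id}$ permutes the two families of $\Sigma$.

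Hence $\mu(H_\infty)$ is invariant under $-\mathrm{Id}$. It also misses the unit sphere, so it equals $H_\infty$. Thus $\mu$ is affine, and therefore orthogonal. Up to an isometry, $K=\{(u,v)\mid r_2\|u\|=r_1\|v\|\}$. Substituting $u=(x+y)/\sqrt2$ and $v=(x-y)/\sqrt2$ gives the stated form, with $n=p+1$ and $\gamma=r_1^2-r_2^2$.

Conversely, for each such cone, $\Sigma$ is a torus. ∎

**Remark 4.6.**

1. **(relationship to taut submanifolds)** Thorbergsson [15] showed that a compact $(p-1)$-connected taut submanifold of dimension $2p$ is a sphere, a cyclide of Dupin, or a Veronese plane, up to Möbius maps. The case of surfaces is due to Banchoff [4]. Carter and West [8] studied noncompact taut manifolds, and Kuiper [14] classified the compact taut ANR subsets of $\mathbb R^3$. For compact smooth submanifolds of a sphere, Theorem 4.4 is a metric counterpart of these results, and the list is theirs. Theorem 4.4 assumes neither tautness, compactness, nor a manifold structure. Example 4.7 contains an extremal set that is not taut.

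2. **(sources of the tools)** Formula (2) is close to results in [1, 6]. The implication 1⇒2 in Proposition 3.1 adapts the convex-analytic proof of the Bunt–Motzkin theorem, which goes back to Asplund. Lemma 3.3 follows the two-piece argument of [4]. The induction in Lemma 3.4 uses Kuiper's idea of top-sets. Proposition 3.5(2) is an analogue of the Dupin property of taut submanifolds, and the description of cyclides by tangent balls is classical; see [9, 10].

3. **(duality)** Property $(\mathrm C_p)$ says that $v\mapsto\inf\{\|s-a\|^2\mid s\in S,\ \pi s=v\}$ is convex for every $a$ and every linear $\pi\colon X\to\mathbb R^p$. This function is proper and lower semicontinuous. So $\operatorname{codim}M_S-1$ is the largest number of linear equations that can always be imposed on the projection problem without a Lagrangian duality gap; compare [13]. For the cross this number is $n-1$. Theorem 4.4 bounds it by $k/2$.

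4. **(symmetry is needed)** The positive semidefinite $3\times3$ real matrices of rank at most one form a cone of dimension $3$. By Fact 2.4 and (2), its ambiguous locus has codimension $2$. So the equality statement of Corollary 4.5 fails without $K=-K$. For odd $k$, we do not classify all sets with $\operatorname{codim}M_S=(k+1)/2$.

We close with the case of surfaces in space.

**Example 4.7.** Let $S\subseteq\mathbb R^3$ be $2$-tame and not $2$-degenerate. Since $V_1$ does not embed in $\mathbb R^3\cup\{\infty\}$, Theorem 4.4 and Proposition 3.1 leave exactly two possibilities.

1. $M_S$ has positive $\mathcal H^2$-measure.
2. $M_S$ has dimension one, and $S$ is a Möbius image of a ring torus or of a circular cylinder.

The horn torus $(\sqrt{x^2+y^2}-1)^2+z^2=1$ is an inverted cylinder with a singular point at the origin. Its ambiguous locus consists of the core circle and the $z$-axis without the origin. It is not taut, because a closed ball cuts out a parallel circle that is null-homologous in $S$.
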